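# Best unbiased estimation schemes and homogeneous designs in variance-based sensitivity analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimation scheme evaluates a function of independent random inputs at points that share some coordinates, and combines the results into an estimate of, for instance, a Sobol' index. We determine the designs on which an unbiased scheme can have the least variance for all models at once. Call a design homogeneous if every symmetry between two of its subsets extends to the whole design. On such a design, symmetrising any unbiased scheme gives the best one. On every other design, neither the mean nor any variance-based index has a best scheme, even among the translation-invariant ones. The homogeneous two-level designs are the regular fractions, and best schemes for all $N$ total indices exist only on full factorial designs, which need at least $2^N$ evaluations. We also classify the homogeneous designs whose size is not divisible by 4.

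## Introduction

Variance-based sensitivity indices measure how much of the variability of a model output is due to given inputs [14]. They are usually estimated by running the model at random points that share some coordinates and multiplying the results [12, 13]. The same runs typically support many unbiased formulas for one index, with very different variances.

Badowski [2] treats such formulas as *estimation schemes*. A scheme consists of a set of evaluation vectors, which we call its design, and a function of the evaluations. He constructs schemes for the indices of conditional expectations and variances of stochastic models. One of his main tools is symmetrisation, which never increases the variance. For an i.i.d. sample, a theorem of Halmos [7] says more: symmetrisation reaches the minimum variance. For schemes, [2] only compares particular estimators. This raises two questions. *On which designs is the symmetrised scheme the best one? Where it is not, can another scheme be best?*

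Earlier answers concern special designs. Best unbiased estimators of variance components exist in balanced normal models [6]. Without normality, symmetric unbiased estimation was developed for two-way arrays by Hooke [8], and for balanced crossed and nested arrays by Speed [15]. For Sobol' indices, Owen [12] searched systematically among quadratic estimators. Asymptotic efficiency is known for repetitions of the two-point design [9, 10]. We know of no earlier finite-sample criterion for arbitrary designs in this model.

We give such a criterion. An index that can be estimated without bias on a design has a best scheme there if and only if the design is homogeneous in the sense of model theory. Consequently, the designs of the schemes $SE$ and $SVar$ of [2] admit best schemes for up to three parameters and never for more. Unbiased estimation of all total indices takes $N+1$ evaluations, while best unbiased estimation takes $2^N$.

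We then describe the homogeneous designs, which is the finite case of a problem of Braunfeld [4, Question 4.7]. He showed that homogeneity forces a finite lattice of equivalence relations to be distributive when all its indices are infinite [4, Proposition 4.9], and noted the exceptional affine plane over $\mathbb F_2$. We solve the problem for all sizes not divisible by 4. Besides the crossed and nested designs of [1, 3], the only new building blocks are the affine spaces over $\mathbb F_3$.

Chapter 1 recalls the framework of [2], and Chapter 2 contains the new results. The longer proofs needed for the classification are in the appendices.

# 1. Literature overview

## 1.1 Estimands on pairs and estimation schemes

We follow [2, Sections 1.7 and 1.10]. Let $I_N=\{1,\dots,N\}$. A *pair* $\alpha=(\mu,f)$ consists of probability measures $\mu_1,\dots,\mu_N$ and a measurable real function $f$ on the product space. It is *bounded* if $f$ is bounded, and *finite* if each $\mu_i$ is defined on a finite set. For independent $X_{i,j}\sim\mu_i$ and $a\in\mathbb N_+^N$, put
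$$Y_a=f(X_{1,a_1},\dots,X_{N,a_N}).$$
We call $a_i$ the *level* of the $i$th coordinate of $a$. A *design* is a finite nonempty set $A\subset\mathbb N_+^N$, and we write $Y=(Y_a)_{a\in A}$.

Fix a class $\mathcal V$ of pairs that contains all bounded pairs. An *estimand* is a function $G:\mathcal V\to\mathbb R$. A *scheme on $A$* is a measurable function $t:\mathbb R^A\to\mathbb R$. It is *unbiased* for $G$ if $\mathbb E_\alpha t(Y)=G(\alpha)$ on $\mathcal V$. It is *translation-invariant* if adding one constant to all its arguments does not change its value.

An unbiased scheme is *best* if, for every $\alpha\in\mathcal V$, no unbiased scheme on $A$ has a smaller variance. Equivalently, it minimises the inefficiency constant $|A|\operatorname{Var}_\alpha t(Y)$ for every $\alpha$.

## 1.2 Variance-based sensitivity indices

The main index of a nonempty $J\subset I_N$ and the total index of $i\in I_N$ are
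$$V_J=\operatorname{Var}\mathbb E(f(X)\mid X_J),\qquad V_i^{tot}=\tfrac12\,\mathbb E(Y_a-Y_b)^2,$$
where $a$ and $b$ differ only in coordinate $i$. In a stochastic model $N=N_P+1$, the first $N_P$ inputs form the parameter vector $P$, and the last input is the noise. One then takes the indices of $\mathbb E(f\mid P)$ and $\operatorname{Var}(f\mid P)$ with respect to single parameters.

We call an estimand *regular* if, on bounded pairs, it is not constant and is the mean of a continuous scheme on some design. The mean, the variance and all the indices above are regular, since they have unbiased polynomial schemes.

The schemes $SE$ and $SVar$ of [2, Sections 1.8 and 2.13] estimate the indices of the conditional expectation and variance. Their designs are $D\times I_2$ and $D\times I_4$. Here $D\subset\{1,2\}^{N_P}$ consists of the two constant vectors and all vectors that differ from one of them in one coordinate.

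## 1.3 Symmetrisation

The *agreement set* of $a$ and $b$ is $c(a,b)=\{i:a_i=b_i\}$. An *isometry* is a bijection $\pi:B\to B'$ between finite subsets of $\mathbb N_+^N$ that preserves agreement sets. It relabels the levels of each coordinate injectively, so for every pair
$$(Y_{\pi a})_{a\in B}\sim(Y_a)_{a\in B}.\tag{1}$$

The isometries of $A$ onto itself form the group $\operatorname{Aut}(A)$ of *automorphisms*. The *symmetrisation* of $t$ is
$$t^{sym}(x)=\frac1{|\operatorname{Aut}(A)|}\sum_{g\in\operatorname{Aut}(A)}t(x\circ g),$$
and $t$ is *symmetric* if $t=t^{sym}$. This is the fullest symmetrisation in the sense of [2, Section 1.11] that needs no new evaluations. By (1) and convexity, it preserves unbiasedness and does not increase the variance.

# 2. Own research

## 2.1 Homogeneous designs

**Definition 1.** A design $A$ is *homogeneous* if every isometry between two subsets of $A$ extends to an automorphism of $A$.

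Product sets are homogeneous, because a partial relabelling of levels extends to a permutation. The design $\{(1,1),(1,2),(2,2)\}$ is not, because no automorphism moves $(1,2)$.

In a homogeneous design $\operatorname{Aut}(A)$ is transitive, and the orbit of a pair of vectors is determined by its agreement set. In particular, any two vectors can be swapped by an automorphism.

**Lemma 2.** *On a homogeneous design, any two $\operatorname{Aut}(A)$-invariant equivalence relations $\sigma,\tau$ commute.*

*Proof.* Let $a\,\sigma\,b\,\tau\,a'$, and let $g$ swap $a$ and $a'$. Then $a\,\tau\,gb\,\sigma\,a'$. ∎

## 2.2 Patterns and their probabilities

Fix a finite set $S\subset\mathbb R$ and $s_0\in S$. A *pattern* is a map $y:B\to S\setminus\{s_0\}$ with $B\subset\mathbb N_+^N$ finite, possibly empty. Patterns $y,y'$ are *isomorphic* if $y=y'\circ\pi$ for an isometry $\pi$. By (1),
$$p_y(\alpha)=\mathbb P_\alpha(Y_a=y_a\text{ for all }a\in B)$$
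depends only on the isomorphism class of $y$. The next lemma is a version of the linear independence of subgraph densities [5].

**Lemma 3.** *For pairwise non-isomorphic patterns, the functions $p_y$ are linearly independent on the finite pairs with values in $S$.*

*Proof.* Suppose that $\sum\lambda_yp_y=0$ is a nontrivial relation. Among the patterns with $\lambda_y\ne0$, choose $y$ with a smallest domain $B$. Let $\mu_i$ give mass $q_{i,j}$ to each level $j$ of the $i$th coordinate of $B$, and the remaining mass to $0$. Let $f=y$ on $B$ and $f=s_0$ elsewhere.

For a pattern $y'$ on $B'$ we then have
$$p_{y'}=\sum_h\ \prod_{(i,j)}q_{i,h_i(j)}.$$
The product is over the levels of $B'$. The sum is over the families $h=(h_i)$ of maps from the levels of $B'$ to those of $B$ for which $h(B')\subset B$ and $y\circ h=y'$.

The relation holds on an open set of $q$, so it is a polynomial identity. The product of all the $q_{i,j}$ arises only when every $h_i$ is a bijection. If $|B'|\ge|B|$, such an $h$ is an isomorphism between $y'$ and $y$. The coefficient of this monomial in the relation is therefore a positive multiple of $\lambda_y$, a contradiction. ∎

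For a pattern $y$ on $B\subset A$, let $m_y(x)=\mathbf 1[x|_B=y]$, and let $\bar y\in S^A$ be the extension of $y$ by $s_0$. By Möbius inversion, every $u:S^A\to\mathbb R$ equals $\sum_y\hat u(y)m_y$, where
$$\hat u(y)=\sum_{C\subset B}(-1)^{|B\setminus C|}\,u(\overline{y|_C}).$$
If $\mathbb E_\alpha u(Y)=0$ for all finite pairs with values in $S$, then Lemma 3 gives
$$\sum_{w\in\mathcal W}\hat u(w)=0\tag{2}$$
for each isomorphism class $\mathcal W$ of patterns with domains in $A$.

## 2.3 Existence of best schemes

**Theorem 4.** *Let $A$ be homogeneous. An estimand that has an unbiased scheme on $A$ has exactly one symmetric unbiased scheme on $A$, and this scheme is best.*

*Proof.* Let $u$ be the difference of two symmetric unbiased schemes, restricted to $S^A$. Its coefficients $\hat u(y)$ are invariant under automorphisms. By homogeneity they are constant on isomorphism classes, so they vanish by (2). As $S$ is arbitrary, the two schemes are equal.

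Thus all unbiased schemes have the same symmetrisation, and its variance does not exceed that of any of them. ∎

For $N=1$ this is the theorem of Halmos.

For the converse, call a finite family of reals $(x_a)$ *generic* if the differences $x_a-x_b$, over ordered pairs with $a\ne b$, are all distinct. A generic family stays generic when we add any number outside a certain finite set. We call such numbers *fresh*.

**Theorem 5.** *Suppose that $A$ is not homogeneous and that a scheme $t$ on $A$ is not constant on generic vectors. Then there is a bounded translation-invariant scheme $z$, with mean zero for every pair, such that*
$$\operatorname{Var}_\alpha\big(t(Y)+z(Y)\big)<\operatorname{Var}_\alpha t(Y)$$
*for some finite pair $\alpha$.*

*Proof.* Consider the schemes
$$z(x)=v(x|_B)-v(x\circ\pi),\tag{3}$$
where $\pi:B\to B'$ is an isometry between subsets of $A$, and $v$ is bounded, measurable and translation-invariant. They have mean zero by (1). If one of them is correlated with $t$ at a finite pair, then adding a suitable multiple of it lowers the variance there, as in [11]. So assume that $\mathbb E_\alpha[t(Y)z(Y)]=0$ for all such $z$ and all finite $\alpha$. We derive a contradiction in three steps.

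*Step 1.* Let $S$ be generic. Let $y,y'$ be isomorphic injective patterns on subsets $B,B'$ of $A$, with $|B|\ge2$. In (3), take $v$ to be the indicator of the translates of $y$. Since $S$ is generic, $z=m_y-m_{y'}$ on $S^A$.

The coefficient of $m_w$ in $t\,m_y$ is zero unless $w$ extends $y$. If it does, and $w$ has domain $C$, the coefficient is
$$\Delta(y,w)=\sum_{B\subset C'\subset C}(-1)^{|C\setminus C'|}\,t(\overline{w|_{C'}}).$$
Applying (2) to $tz$ gives, for each class $\mathcal W$,
$$\sum_{w\in\mathcal W,\ w\supset y}\Delta(y,w)=\sum_{w\in\mathcal W,\ w\supset y'}\Delta(y',w).\tag{4}$$
For the class of $y$ itself this says
$$t(\bar y)=t(\overline{y'}).\tag{5}$$

*Step 2.* Let $\pi:B\to B'$ be a *maximal* isometry, that is, one with no proper extension within $A$. Then $|B|\ge2$, because a map $a\mapsto b$ extends to a swap or to the identity. We claim that
$$t(x)=t(x')\quad\text{whenever }x,x'\text{ are generic and }x'\circ\pi=x|_B.\tag{6}$$

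Choose $s_0$ fresh for both $x$ and $x'$, and let $S$ consist of $s_0$ and the entries of $x$. Put $y=x|_B$ and $y'=x'|_{B'}$. For $B\subsetneq C\subset A$, let $\mathcal W$ be the class of $x|_C$. Each $w\in\mathcal W$ satisfies $w\circ\gamma=x|_C$ for an isometry $\gamma$ defined on $C$, and $w$ is injective.

If $w\supset y'$, then $\gamma$ extends $\pi$, which is impossible. So the right side of (4) is zero. If $w\supset y$, then $\gamma$ fixes $B$ pointwise, and (5), applied term by term, gives $\Delta(y,w)=\Delta(y,x|_C)$. So the left side is a positive multiple of $\Delta(y,x|_C)$, which must vanish. Therefore
$$t(x)=\sum_{B\subset C\subset A}\Delta(y,x|_C)=t(\bar y).$$
The isometry $\pi^{-1}$ is also maximal, so $t(x')=t(\overline{y'})$. Now (5) gives (6).

*Step 3.* Call $b\in A$ *active* if $t(x)\ne t(\tilde x)$ for some generic $x,\tilde x$ that differ only at $b$. Any two generic vectors are joined by a chain of generic vectors that change one entry at a time, passing through a vector of fresh numbers. Hence some $b$ is active.

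Let $b$ be active, with $x,\tilde x$ as above, and let $\pi:B\to B'$ be maximal. Transport $x|_B$ and $\tilde x|_B$ to $B'$ by $\pi$, and complete both with the same fresh numbers. By (6), $t$ takes different values on the two resulting vectors. Hence $b\in B$, and $\pi b$ is active.

Every map $b\mapsto a$ extends to a maximal isometry, so all vectors of $A$ are active. Then every maximal isometry has domain $A$. This means that $A$ is homogeneous, a contradiction. ∎

**Corollary 6.** *Let a regular estimand $G$ have an unbiased scheme on $A$. Then $G$ has a best scheme on $A$ if and only if $A$ is homogeneous. If $A$ is not homogeneous, there is also no best scheme among the translation-invariant unbiased ones.*

*Proof.* Sufficiency is Theorem 4. Let $A$ not be homogeneous, and let $t$ be best in either class. By Theorem 5, $t$ equals a constant $k$ on generic vectors.

Take a bounded pair $\alpha$. Attach to each input an independent variable $U_i$, uniform on $[0,1]$, and replace $f$ by $f+\eta U_1\cdots U_N$ with $\eta>0$. Call this pair $\alpha_\eta$. Different vectors of $A$ contribute different monomials in the uniform variables, so $Y$ is almost surely generic and $G(\alpha_\eta)=k$.

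By regularity and bounded convergence, $G(\alpha_\eta)\to G(\alpha)$ as $\eta\to0$. So $G$ is constant on bounded pairs, a contradiction. ∎

The failure is not caused by discrete models. In (3) we can replace $v$ by a polynomial in the differences that agrees with it on the finitely many relevant values. A finite pair can be realised as a step function of uniform inputs on $[0,1]^N$, and this is an almost everywhere limit of uniformly bounded polynomials. For continuous $t$, a nonzero correlation with $z$ therefore already occurs at a polynomial model.

## 2.4 Two-level designs and Monte Carlo repetitions

We identify the levels $\{1,2\}$ with $\mathbb F_2$. The affine subspaces of $\mathbb F_2^N$ are the regular fractional factorial designs.

**Theorem 7.** *If $A$ is homogeneous and its coordinates in $J$ have levels in $\mathbb F_2$, then the projection of $A$ onto $J$ is an affine subspace. A design in $\mathbb F_2^N$ is homogeneous if and only if it is an affine subspace.*

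*Proof.* An isometry taking $a$ to $b$ acts on the coordinates in $J$ as $x\mapsto x+a+b$. The projection of a homogeneous design is thus closed under sums of three elements, so it is affine. Conversely, an isometry between subsets of an affine subspace is the restriction of a translation that preserves the subspace. ∎

The set $D$ of Section 1.2 contains the zero vector and all unit vectors, and it has at most $2N_P+2$ elements. It is the whole cube for $N_P\le3$, and it is not affine for $N_P\ge4$. So the indices estimated by $SE$ and $SVar$ have best schemes on the respective designs exactly when $N_P\le3$.

An $n$-step Monte Carlo procedure uses the union $A(n)$ of $n$ copies of $A$ with disjoint levels. Call $A$ *connected* if the graph joining vectors with a nonempty agreement set is connected.

**Theorem 8.** *Let $A$ be connected and $n\ge2$. Then $A(n)$ is homogeneous if and only if $A$ is homogeneous and any two of its vectors agree in some coordinate.*

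*Proof.* The copies are the connected components, so automorphisms permute them. If $A(n)$ is homogeneous, a pair inside a copy cannot be isometric to a pair from different copies, and each copy is homogeneous.

Conversely, under the two conditions, vectors lie in the same copy exactly when they agree somewhere. An isometry then induces a partial permutation of the copies, and it extends one copy at a time. ∎

For example, take $n\ge2$ repetitions $(Y_j,Y_j')$ of the design $\{(1,1),(1,2)\}$, and put $M_j=(Y_j+Y_j')/2$. The best estimator of $V_{\{1\}}$ is
$$\frac1n\sum_jY_jY_j'-\frac1{n(n-1)}\sum_{j\ne l}M_jM_l .$$
On the $2\times2$ grid, the symmetric estimator $\widehat V_{1,s4}$ of [2] is best. On two or more repetitions of that grid, no best estimator exists.

## 2.5 Designs for all total indices

**Theorem 9.**

*(a) The indices $V_1^{tot},\dots,V_N^{tot}$ all have best schemes on $A$ if and only if $A$ is a product set with at least two levels in each coordinate.*

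*(b) Suppose that the total indices of the conditional expectation, or those of the conditional variance, all have best schemes on $A$. Then the projection of $A$ onto the parameter coordinates is such a product set. Moreover, $|A|\ge2^{N_P+1}$ in the first case and $|A|\ge2^{N_P+2}$ in the second. Both bounds are attained.*

*Proof.* Product sets are homogeneous. This gives sufficiency in (a). It also gives attainment in (b), since $I_2^{N_P}\times I_2$ and $I_2^{N_P}\times I_4$ contain the designs of $SE$ and $SVar$. For the remaining claims, $A$ is homogeneous by Corollary 6.

Take $S=\{0,1\}$ and $s_0=0$, so that patterns are just sets. If an estimand equals $\sum\lambda_Bp_B$, over pairwise non-isometric sets, and has an unbiased scheme on $A$, then by Lemma 3 every $B$ with $\lambda_B\ne0$ has an isometric copy in $A$.

In (a), $V_i^{tot}=p_{\{a\}}-p_{\{a,b\}}$, where $a,b$ differ only in $i$. So $A$ contains such a pair.

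In (b), let $p=\mathbb E(f\mid P)$, and let $p'$ be the same quantity with $P_k$ resampled. The two total indices are
$$\mathbb Ep^2-\mathbb Epp'\qquad\text{and}\qquad\mathbb E(p-p^2)^2-\mathbb E(p-p^2)(p'-p'^2).$$
Each $\mathbb Ep^rp'^s$ equals $p_B$ for a set of $r+s$ vectors with distinct noise levels, and different unordered pairs $\{r,s\}$ give non-isometric sets. So $A$ contains a pair differing exactly in $k$ and in the noise. It also contains two, respectively four, vectors differing only in the noise. By transitivity, every vector of $A$ lies in each of these configurations.

Let $J=I_N$ in (a) and $J=I_{N_P}$ in (b). For $k\in J$, let $\theta_k$ relate the vectors that agree on $J\setminus\{k\}$. By Lemma 2, the composition $\theta$ of all the $\theta_k$ is an invariant equivalence relation.

Changing coordinates one at a time, we find $\theta$-related pairs with every agreement set in (a), and with every agreement set not containing the noise coordinate in (b). Agreement sets determine orbits. So $\theta$ relates all pairs in (a), and all pairs with different noise levels in (b). In (b) the noise level alone can be changed within a $\theta$-class, so again $\theta$ relates all pairs.

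Given $a,b\in A$ and $k\in J$, there is therefore $a'\in A$ with $a\,\theta_k\,a'$ that is related to $b$ by the composition of the other $\theta_l$. This $a'$ agrees with $a$ on $J\setminus\{k\}$ and with $b$ at $k$. Hence the projection onto $J$ is a product set. In (b), each of its at least $2^{N_P}$ points has at least two, respectively four, preimages. ∎

## 2.6 Classification of homogeneous designs

**Definition 10.** A *tower* is a set with a permutation group, obtained from a single point by finitely many steps of the following kind. Given a tower $(T,\Gamma)$, choose a $\Gamma$-invariant equivalence relation $\varepsilon$ on $T$. Choose also $(K,H)$, which is either a finite set with its full symmetric group, or $\mathbb F_3^n$ with the group of all maps $y\mapsto\pm y+b$. The new tower is $T\times K$ with the group of all maps
$$(x,y)\mapsto(gx,\,h_xy),$$
where $g\in\Gamma$, and $h_x\in H$ depends only on the $\varepsilon$-class of $x$.

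Crossing is the case where $\varepsilon$ has one class, and nesting is the case where $\varepsilon$ is equality. If all the groups $H$ are symmetric, and each $\varepsilon$ is equality of some earlier components, we get the *poset block structures* of [1, 3].

**Theorem 11.**

*(a) Suppose that $A$ can be identified with a tower so that two ordered pairs have the same agreement set exactly when they lie in one orbit of its group. Then $A$ is homogeneous.*

*(b) Every homogeneous design whose size is not divisible by 4 is of this form. If the size is divisible by neither 4 nor 9, the tower can be taken to be a poset block structure.*

The proof is in Appendix B. For example, the Latin squares of orders 2 and 3, as sets of triples (row, column, letter), are homogeneous. By Lemma 12 below, no larger Latin square is.

The restriction in (b) cannot be dropped. Take $\mathbb Z_4^2$ with one coordinate for each subgroup, recording the coset. Two pairs have the same agreement set exactly when their differences agree up to sign. By the first calculation in Appendix B, this design is homogeneous, and its automorphisms are the 32 maps $y\mapsto\pm y+b$. Apart from the identity, none of them fixes more than four points.

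In a tower of 16 points whose group is a 2-group, all nontrivial steps have $|K|=2$. If every $\varepsilon$ in these steps has one class, the group has order 16. Otherwise, the swap over a single $\varepsilon$-class fixes at least eight points. So this design is not a tower.

## Conclusions

The theorem of Halmos extends to estimation schemes exactly on the homogeneous designs. On all other designs it fails for every regular estimand, so no choice of unbiased formula is optimal for all models.

The criterion of Corollary 6 and the descriptions in Theorems 7–9 hold for designs of every size. The general classification remains incomplete when the size is divisible by 4. The appendices show that the only remaining obstacle is the presence of Latin squares of order 2 among the invariant relations.

# Appendix A. Invariant equivalence relations

Let $A$ be homogeneous, and let $\Lambda$ be the lattice of $\operatorname{Aut}(A)$-invariant equivalence relations, ordered by inclusion. By Lemma 2, joins are compositions and $\Lambda$ is modular [1, Propositions 2.1 and 2.2]. Hence maximal chains in an interval have equal length, and $\lambda\mapsto\lambda\vee\sigma$ is an isomorphism from $[\tau\wedge\sigma,\tau]$ onto $[\sigma,\tau\vee\sigma]$.

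We write $\sigma\prec\tau$ for a cover. Its *index* is the number of $\sigma$-classes in a $\tau$-class. For any $\sigma,\tau$, within a class of $\sigma\vee\tau$ every $\sigma$-class meets every $\tau$-class. So the isomorphism above preserves indices.

Let $\delta(a,b)$ be the least member of $\Lambda$ containing $(a,b)$, called the *distance*. Agreement in a given coordinate is a member of $\Lambda$, so $\delta(a,b)$ determines $c(a,b)$. Thus:

**(E)** Every bijection between subsets of $A$ that preserves distances extends to an automorphism.

The next fact is immediate from minimality.

**(M)** If $\lambda\not\le\sigma$ and $\kappa\le\lambda$ is minimal with $\kappa\not\le\sigma$, then $\kappa^-=\kappa\wedge\sigma$ is the only lower cover of $\kappa$. Every pair in $\kappa$ but not in $\sigma$ is at distance $\kappa$.

**Lemma 12.** *Let $\sigma\prec\beta_i\prec\theta$ for three distinct $\beta_1,\beta_2,\beta_3$. Then each $\theta$-class is a Latin square, with the $\sigma$-classes as cells and the $\beta_i$-classes as rows, columns and letters. Its order $m$ is 2 or 3.*

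*Proof.* Any two distinct relations strictly between $\sigma$ and $\theta$ have meet $\sigma$ and join $\theta$. Call their classes *lines*. Within a $\theta$-class, lines of different relations meet in exactly one cell. This gives the Latin square.

For $i=1,2$, choose $\kappa_i\le\beta_i$ minimal with $\kappa_i\not\le\sigma$. Fix $o\in A$, and let $H$ be the group induced on the cells of its square by the stabiliser of $o$. The $\kappa_1$-class of $o$ meets all cells of the $\beta_1$-line $\ell$ through $o$. By (M) and (E), $H$ permutes the other $m-1$ cells of $\ell$ arbitrarily. An element fixing all cells of $\ell$ fixes all $\beta_2$- and $\beta_3$-lines, so it is trivial. Hence $H\cong S_{m-1}$.

Suppose that $m\ge4$, and let $h\in H$ be a transposition. The lines through $o$ are $h$-invariant, and any two of them are matched equivariantly by the lines of a third relation. So $h$ fixes $m-2$ cells on each of them. It therefore fixes $m-2$ lines of each relation, and $(m-2)^2$ cells in all.

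A $\beta_2$-line that is not fixed meets the fixed $\beta_3$-lines in $m-2$ cells. These lie on distinct $\beta_1$-lines, none of which is fixed. Hence $m-2\le2$, so $m=4$ and $|H|=6$. Since $h$ fixes only four cells, the $\beta_i$ are the only relations strictly between $\sigma$ and $\theta$.

Put $\theta'=\kappa_1\vee\kappa_2$ and $\sigma'=\kappa_1^-\vee\kappa_2^-$. Then $\theta'\vee\sigma=\theta$, so we can choose representatives of all cells in the $\theta'$-class of $o$. The interval $[\sigma',\theta']$ has length at most 2 and contains $[\theta'\wedge\sigma,\theta']\cong[\sigma,\theta]$. Hence $\sigma'=\theta'\wedge\sigma$.

If $\nu\prec\theta'$, then $\nu\wedge\kappa_i$ is $\kappa_i$ or $\kappa_i^-$. So $\nu\ge\sigma'$, and $\nu\vee\sigma$ is one of the $\beta_i$. Call two cells *opposite* if they share no line. It follows that representatives of opposite cells are at distance $\theta'$.

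By (E), $H$ is transitive on the six cells opposite to that of $o$, so it acts regularly on them. Let $p$ represent one of them. Of the remaining 14 cells, 9 share a line with $o$, 9 with $p$, and 6 with both. So two cells are opposite to both. By (E), some element of $H$ fixes the cell of $p$ and maps one of these two to the other. This contradicts regularity. ∎

A *factor* is a member $\varphi$ of $\Lambda$ with exactly one upper cover $\varphi^+$, its *parent*. Its *levels at $a$* are the $\varphi$-classes in the $\varphi^+$-class of $a$. Every member of $\Lambda$ is the meet of the factors above it.

A factor $\varphi$ *separates* a cover $\sigma\prec\tau$ if $\sigma\le\varphi$ and $\tau\not\le\varphi$. Then $\tau\vee\varphi=\varphi^+$, and the number of levels of $\varphi$ is the index of the cover. Every cover is separated by some factor. Two distinct factors are *linked* if they separate a common cover.

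**Lemma 13.** *Linked factors $\varphi,\psi$ have the same number $m\in\{2,3\}$ of levels, and $m^2$ divides $|A|$. If $m=3$, then $\varphi^+=\psi^+$, and an automorphism stabilising a class of this parent permutes the levels of $\varphi$ and $\psi$ in it with the same sign.*

*Proof.* Let both factors separate $\sigma_0\prec\tau_0$. They are incomparable, since $\varphi<\psi$ would give $\tau_0\le\varphi^+\le\psi$. So $\varphi\vee\psi$ lies above both parents. Put
$$\sigma=\varphi\wedge\psi,\quad\beta_1=\varphi\wedge\psi^+,\quad\beta_2=\varphi^+\wedge\psi,\quad\beta_3=\sigma\vee\tau_0,\quad\theta=\varphi^+\wedge\psi^+.$$
By modularity $\beta_1\vee\psi=\psi^+$, so $\sigma\prec\beta_1$. Likewise $\sigma\prec\beta_2$. Also $\sigma\prec\beta_3$, because $\sigma\wedge\tau_0=\sigma_0$. Finally $\theta\vee\varphi=\varphi^+$ and $\theta\wedge\varphi=\beta_1$, so $\beta_1\prec\theta$.

All three $\beta_i$ lie below $\theta$. They are distinct, since of $\varphi$ and $\psi$ they lie below only the first, only the second, and neither. Lemma 12 gives the first claim. The rows and columns of its squares correspond to the levels of $\varphi$ and $\psi$.

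Let $m=3$. A Latin square of order 3 can be labelled by $\mathbb F_3$ so that row + column = letter. A permutation of $\mathbb F_3$ has the form $y\mapsto\pm y+b$, where $\pm$ is its sign. Preserving the equation forces equal signs. So:

**(S)** An automorphism stabilising the $\theta$-class of $a$ permutes the levels of $\varphi$ and $\psi$ at $a$ with the same sign.

Suppose that $\varphi\not\le\psi^+$. Choose $\lambda\le\varphi$ minimal with $\lambda\not\le\psi^+$. Then $\lambda^-\not\le\psi$, since otherwise $\psi\prec\lambda\vee\psi$ and so $\lambda\le\psi^+$. Choose $\kappa\le\lambda^-$ minimal with $\kappa\not\le\psi$. Then $\kappa\vee\psi=\psi^+$, so each $\kappa$-class meets three levels of $\psi$.

Take $a,b$ at distance $\lambda$. Take $a'$ in the $\kappa$-class of $a$, at another level of $\psi$. Take $b',b''$ in the $\kappa$-class of $b$, at the two other levels. By (M), distances within $\{a,a'\}$ and within $\{b,b',b''\}$ equal $\kappa$, and distances between these two sets equal $\lambda$.

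By (E), some automorphism fixes $a,a',b$ and maps $b'$ to $b''$. It is even on the levels of $\psi$ at $a$ and odd on those at $b$. By (S), it is even on the levels of $\varphi$ at $a$ and odd on those at $b$. But $a\,\varphi\,b$, so these are the same levels, a contradiction.

Hence $\varphi\le\psi^+$. The inequality is strict because $\tau_0\le\psi^+$, so $\varphi^+\le\psi^+$. By symmetry the parents are equal, and (S) gives the last claim. ∎

# Appendix B. Proof of Theorem 11

**Part (a).** Call a permutation group *binary* if two tuples lie in one orbit whenever all their corresponding pairs do. It suffices to show that the group of a tower is binary.

Symmetric groups are binary. So is the group of maps $y\mapsto\pm y+b$ on any abelian group, by the following well-known calculation. Translate both tuples so that $y_1=y_1'=0$. Then $y_s'=\pm y_s$ for each $s$. If $y_s'=y_s$ and $y_r'=-y_r$, then $y_s+y_r=\pm(y_s-y_r)$, so $2y_s=0$ or $2y_r=0$. Hence one sign serves for all $s$.

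Now consider a step $T\times K$, and tuples $(x_s,y_s)$ and $(x_s',y_s')$ whose corresponding pairs lie in common orbits. By induction we may assume that $x_s'=x_s$ for all $s$. If $x_s\,\varepsilon\,x_r$, then $(y_s,y_r)$ and $(y_s',y_r')$ lie in one $H$-orbit. As $H$ is binary, a single element of $H$ serves for each $\varepsilon$-class. This proves (a).

**Part (b).** By Lemma 13, no factors with two levels are linked. Call the connected components of the linking relation *families*. The factors in a family $F$ have a common parent $\varepsilon_F$. Let $\beta_F$ be their meet.

We use two observations. First, if we start from a relation below $\varepsilon_F$ and intersect it with the members of $F$ one at a time, each step is either trivial or a cover separated by that member. Second, a factor that lies above the bottom but not above the top of a chain of covers separates one of them.

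*The building blocks.* Fix a class of $\varepsilon_F$. Let $K_F$ be the set of $\beta_F$-classes in it, and let $H_F$ be the group induced on $K_F$ by its stabiliser.

If $F=\{\varphi\}$, apply (M) to $\varphi^+\not\le\varphi$. This gives equidistant representatives of all levels, so $H_F$ is the symmetric group by (E).

Otherwise all members of $F$ have three levels. The $n$ members that give nontrivial steps from $\varepsilon_F$ down to $\beta_F$ identify $K_F$ with $\mathbb F_3^n$. By Lemma 13, $H_F$ consists of maps $y\mapsto\pm y+b$. It is transitive on a set of odd size, so its translations, which form a subgroup of index at most 2, are transitive too. It also contains an element swapping two points. Hence it contains all maps $y\mapsto\pm y+b$.

*The product decomposition.* Order the families $F_1,\dots,F_r$ so that the class sizes of their parents do not increase. Write $\varepsilon_j,\beta_j,K_j,H_j$ for the objects belonging to $F_j$. Let $\rho_0$ be the relation with one class, and let $\rho_j=\beta_1\wedge\dots\wedge\beta_j$. Then $\rho_r$ is equality.

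A factor above $\varepsilon_j$ has a parent with larger classes, so it belongs to an earlier family. Hence $\rho_{j-1}\le\varepsilon_j$. By the two observations, every factor above $\rho_j$ belongs to $F_1\cup\dots\cup F_j$.

We claim that $\rho_{j-1}\vee\beta_j=\varepsilon_j$. Otherwise, choose $\nu\prec\varepsilon_j$ above both relations, and a factor $\chi$ separating this cover. Since $\chi\ge\rho_{j-1}$, it belongs to an earlier family. Since $\chi\ge\beta_j$ and $\chi\not\ge\varepsilon_j$, the observations put it in $F_j$. This is a contradiction.

So within each $\varepsilon_j$-class, every $\rho_{j-1}$-class meets every $\beta_j$-class. For each $\varepsilon_j$-class, choose an automorphism carrying it to the fixed one, and use it to identify its $\beta_j$-classes with $K_j$. We obtain
$$A/\rho_j=(A/\rho_{j-1})\times K_j .$$

*The group.* We define tower groups $\Gamma_j$ on $A/\rho_j$ and show by induction that they have two properties: $\Gamma_j$ preserves all factors in $F_1,\dots,F_j$, and it contains the group induced by $\operatorname{Aut}(A)$.

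The relation $\varepsilon_j$ is a meet of factors from earlier families, so it is $\Gamma_{j-1}$-invariant. Let $\Gamma_j$ be the group of the step with data $\varepsilon_j,K_j,H_j$. Under our identifications, an automorphism maps the $\beta_j$-classes of one $\varepsilon_j$-class to those of another by an element of $H_j$. So it induces an element of $\Gamma_j$.

A factor in $F_j$ relates $(x,y)$ and $(x',y')$ exactly when $x\,\varepsilon_j\,x'$ and $(y,y')$ lies in a fixed $H_j$-invariant relation. So $\Gamma_j$ preserves it, which completes the induction.

Thus $\operatorname{Aut}(A)\subset\Gamma_r$. Conversely, $\Gamma_r$ preserves all factors, hence all of $\Lambda$, hence all agreement sets. So $\operatorname{Aut}(A)=\Gamma_r$, and by homogeneity its orbits on pairs are given by the agreement sets.

If moreover 9 does not divide $|A|$, then no factors are linked, and every $H_j$ is symmetric. The single factor of $F_j$ is the intersection of $\varepsilon_j$ with equality of the $j$th component. By induction, each $\varepsilon_j$ is equality of some earlier components, so the tower is a poset block structure. ∎

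The size of $A$ was used only to exclude links. The same proof therefore shows that a homogeneous design of any size is a tower if all covers in $\Lambda$ have index at least 3, and a poset block structure if they all have index at least 4. The Latin square of order 3 shows that the bound 4 is sharp.
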